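# Learning with convex constraints on the hypercube: how many examples they save

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel machines whose outputs must lie in a convex set $C$ containing no line. Inputs are uniform on $\{-1,1\}^d$, $d\to\infty$, and the aim is to learn components of a fixed degree $k\ge3$, for which unconstrained machines need on the order of $D=\binom dk$ examples. Let the constraint be enforced with penalty weight $\rho$ at $N$ unlabeled points, and put $L=\log\min\{\rho,N/D\}$. Consider polynomial or sufficiently wide Gaussian kernels, bounded labels that depend on a fixed number of coordinates, and $1\ll L\ll d$. We show that a finite-dimensional convex program, when its solution set is nonempty and bounded, gives the exact learning curve in degree $k$ at sample sizes of order $D/L$. A parity constrained to $[-1,1]$ starts to be learned at $D/(2L)$ examples. With the constraint imposed everywhere and weak regularization, these machines learn every $C$-valued polynomial of degree $k$ and bounded $L^2$ norm from $\ell\gg d^{k-1}$ examples with bounded noise. For a centered parity with values strictly inside $C$, no distance-based kernel, convex set or number of tasks improves this exponent.

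**Key words:** kernel machines; convex constraints; curse of dimensionality; learning curves.

## 1 Introduction

Gori and Melacci [1] proposed pointwise convex constraints as a remedy for the curse of dimensionality. They considered hard constraints, hinge penalties and sampled penalties, and reported gains on low-dimensional data. Later work developed representations and algorithms [2,3,4]. Here we address the motivating question: in high dimension, how many labeled examples does a constraint save?

The unconstrained case is well understood. Kernel regression needs on the order of $d^k$ examples to learn components of degree $k$ [5,6], and no choice of kernel avoids this. Indeed, a scalar estimator that is affine in $\ell$ labels ranges in a space of dimension at most $\ell+1$. Its squared error, averaged over the $D=\binom dk$ parities of degree $k$, is therefore at least $1-(\ell+1)/D$ (see [7]). The same argument covers the bilateral constraints and the linear penalty of [1].

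We show that unilateral constraints pass this barrier, and by how much, for uniform inputs on the hypercube and fixed $k\ge3$. The positive results need a constraint set without lines and a kernel that strongly penalizes degrees above $k$.

- For bounded labels depending on a fixed number of coordinates, Theorem 1 identifies the limit of the penalized and sampled schemes when $1\ll L\ll d$, provided the limit problem has a nonempty bounded solution set. The machine can memorize a residual only if a covariance ellipsoid of that residual fits inside $C$.
- For hard constraints, Theorem 2 proves consistency from $\ell\gg d^{k-1}$ examples for all feasible polynomial targets of degree $k$ and bounded norm.
- Theorem 3 shows, on parities with values strictly inside $C$, that this exponent is optimal and that a condition on the kernel is necessary.

Sign constraints are known to act as regularizers in sparse regression [8] and, for quadratic forms, in phase retrieval [9]. A single factor of $d$ also appears in the volume estimates for nonnegative forms [10] and in Fourier growth bounds for bounded polynomials [11]. The latter give a thresholding algorithm that uses $O(d^{k-1}\log d)$ examples, improved to $O(\log d)$ in [12]. Those algorithms select coefficients and assume a bounded target. Our results concern what the constrained kernel machine itself learns, and include one-sided constraints. To our knowledge, neither its learning curve nor its sample exponent was known.

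The proofs borrow the splitting of an estimator into a predictive and a spiky part from the theory of benign overfitting [13], Riesz products from the theory of Sidon sets [14], and a restricted isometry theorem [15]. The quantity $\log(N/D)$ is familiar from the geometry of polytopes with few facets [16].

## 2 Learning from constraints in high dimension

Let $X=\{-1,1\}^d$. Integrals $\int\cdot\,dx$ and norms $\|\cdot\|_q$ refer to the uniform probability. Write $\chi_S(x)=\prod_{a\in S}x_a$, and let $f^{[j]}$ be the part of degree $j$ of $f:X\to\mathbb R^p$. Unless otherwise stated, the degree $k\ge3$, the number of tasks $p$ and the nonempty closed convex set $C\subset\mathbb R^p$ are fixed. We put $D=\binom dk$.

Given independent identically distributed examples $(x_i,y_i)$, $i\le\ell$, with $x_i$ uniform, let $\hat f$ be the unique minimizer of

$$E(f)=\frac1\ell\sum_{i=1}^\ell|y_i-f(x_i)|^2+\Omega(f)+\Pi(f),\tag{1}$$

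$$\Omega(f)=\sum_j\lambda_j\|f^{[j]}\|_2^2,\qquad \Pi(f)=\rho\int\operatorname{dist}(f,C)\,d\nu .$$

Here $\lambda_j\in(0,\infty]$ and $\lambda_0<\infty$. Kernels that depend only on $|x-x'|$ give regularizers of this form, with decoupled tasks as in [1]. The measure $\nu$ is either uniform on $X$, in which case we set $N=\infty$, or the empirical measure of $N$ further independent uniform points. The weight $\rho=\infty$ means a hard constraint on the support of $\nu$. The *strength* of the constraint is

$$L=\log\min\{\rho,N/D\}.$$

All limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. We write "w.h.p." for "with probability tending to one". The letter $c$ denotes constants, and $\varepsilon$ denotes positive random variables that do not depend on $f$ and satisfy $\mathbb E\varepsilon\to0$. We put $\langle\xi,f\rangle_\ell=\ell^{-1}\sum_i\xi_if(x_i)$ and write $\|\cdot\|_\ell$ for the empirical $L^2$ norm.

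The positive results use the following assumption.

**(A)** We have $d^{k-1}\ll\ell\le d^k$ and $L\to\infty$, where $L=\infty$ is allowed. The weights $\lambda_0,\dots,\lambda_k$ are bounded, and $\lambda_j\ge\omega^{j-k}$ for all $j>k$, for some $\omega\gg d^{k+1}/\ell$.

The condition on the weights holds for the kernel $(1+x\cdot x'/d)^k$ when $\lambda_k$ is bounded. For the Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ one has $\lambda_j=\lambda_k\coth(\sigma^{-2})^{j-k}$, so it holds when $\lambda_k$ is bounded and $\lambda_k\sigma^2\gg d^{k+1}/\ell$.

Under (A) we have $\omega\gg d$ and

$$\sum_{j>k}\tbinom dj\,\omega^{k-j}\le 2d^{k+1}/\omega\ll\ell.\tag{2}$$

Define $\|f\|_*^2=\sum_j\omega^{(j-k)_+}\|f^{[j]}\|_2^2$. Its reproducing kernel is $O(d^k)$ on the diagonal, and for each fixed $q\ge 2$,

$$\|f\|_*^2\le\|f\|_2^2+\Omega(f),\qquad\|f\|_\infty\le cd^{k/2}\|f\|_*,\qquad\|f\|_q\le c_q\|f\|_*.\tag{3}$$

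The last bound follows from the hypercontractive inequality $\|f\|_q^2\le\sum_j(q-1)^j\|f^{[j]}\|_2^2$ [17].

Fix $m\ge0$ and write $x=(u,w)$, where $u$ has $m$ coordinates and $w$ has $n=d-m$. Let

$$Q_j(w,w')=\tbinom nj^{-1}\sum_{|S|=j}\chi_S(w)\chi_S(w'),\qquad Q=Q_k,\qquad\bar D=\tbinom nk\sim D.$$

Then $|Q_j|\le Q_j(w,w)=1$ and $\int F(w')Q_j(w,w')\,dw'=F^{[j]}(w)/\binom nj$.

**Lemma 1.** *Fix $j\ge3$ and let $\gamma=1+|w\cdot w'|/\sqrt n$. Then*

$$|Q_j|\le cn^{-j/2}\gamma^j,\qquad Q_j=(w\cdot w'/n)^j+O(1/n),$$

*and $\int\gamma^ae^{o(1)\gamma^2}dw'=O(1)$ for fixed $a$. If $0\le t\ll d$, then $t|Q_j|\le o(1)\gamma^2$ and $\binom nj\int Q_j^2e^{t|Q_j|}dw'\to1$.*

*Proof.* The quantity $\binom njQ_j$ is the coefficient of $z^j$ in $(1-z^2)^{n/2}\exp((w\cdot w')\operatorname{artanh}z)$. It equals $(w\cdot w')^j/j!$ plus multiples of other monomials $(w\cdot w')^an^b$ with $a+2b\le j$. This gives the two estimates. The integral bound follows from Hoeffding's inequality $\mathbb P(\gamma>1+z)\le2e^{-z^2/2}$. For the last claims use $\gamma\le2\sqrt n$, $\binom nj\int Q_j^2\,dw'=1$ and $e^z-1\le ze^z$. ∎

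**Lemma 2.** *Fix $j\ge3$. Let $z_1,\dots,z_M$ be independent and uniform on $\{-1,1\}^n$, with $n\le M\le n^{O(1)}$, and let $\Gamma=(Q_j(z_i,z_{i'}))_{i,i'}$.*

*(a) If $M\ll n^{j-1}$, then w.h.p. $\|\Gamma-I\|\le o(n^{-1/2})$.*

*(b) If $M\ge\bar D$, then w.h.p. every $b\in\mathbb R^M$ admits a homogeneous polynomial $h$ of degree $k$ with*

$$\|h\|_2\le\frac{c|b|}{\sqrt D},\qquad\max_i|h(z_i)-b_i|\le\frac{c|b|}{\sqrt D}\log^{k/2}\frac{eM}{\bar D}.$$

*Proof.* We use the following case of [15, Theorem 2.1]. Let $X_1,\dots,X_M$ be independent vectors of length $R$ such that $\mathbb P(|X_i\cdot v|\ge t)\le c_0\exp(-t^{2/j})$ for all unit $v$ and all $t>0$, where $c_0\ge2$. Choose $J\le M$ and $t>0$ with

$$\beta:=M^{-5}+c_0M^2\exp(-(2t)^{2/j})<1/32,$$

and put $M_1=\sqrt J\log^{j/2}(eM/J)$. Then, with probability at least $1-\sqrt\beta$, all unit vectors $\theta$ with at most $J$ nonzero entries satisfy

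$$\Big|\,\big|\textstyle\sum_i\theta_iX_i\big|^2-R^2\Big|\le c\big(\sqrt\beta R^2+(t+M_1)R+M_1^2\big),$$

where $c$ depends only on $c_0$ and $j$.

By hypercontractivity, a constant multiple of $(\chi_S(z_i))_{|S|=j}$ satisfies the tail assumption. Take $t=n^{1/4}$. Then w.h.p. every principal submatrix of $\Gamma-I$ of order $J$ has norm at most

$$c(\vartheta+\vartheta^2+1/n),\qquad\vartheta^2=J\tbinom nj^{-1}\log^j(eM/J).$$

Taking $J=M$ proves (a).

For (b), take $j=k$ and $J=\lfloor c'\bar D/\log^k(eM/\bar D)\rfloor$, with $c'$ so small that these norms are at most $1/2$. Let $A$ have columns $\bar D^{-1/2}(\chi_S(z_i))_{|S|=k}$, so that $\Gamma=A^{\top}A$. We use a standard argument of compressed sensing (cf. [18]). Split $\theta\in\mathbb R^M$ into blocks of $J$ entries in decreasing order of modulus. The Euclidean norms of the blocks after the first sum to at most $|\theta|_1/\sqrt J$. Hence

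$$|\theta|\le2|A\theta|+3|\theta|_1/\sqrt J.$$

By duality, $b=A^{\top}a+e$ with $|a|\le2|b|$ and $|e|_\infty\le3|b|/\sqrt J$. Take $h=\bar D^{-1/2}\sum_Sa_S\chi_S$. ∎

## 3 Learning under soft and sampled constraints

Throughout this section we assume (A). Write $f=s_f+g_f+e_f$, where $s_f$ collects the monomials of degree at most $k$ in $u$ alone, $g_f$ those of degree exactly $k$ in $w$ alone, and $e_f$ the rest. The part $g_f$ has enough parameters to memorize the sample. We first show that the constraint limits its ability to do so.

Let $\xi_i$ be bounded, independent and identically distributed, with a fixed law. Assume that the family $(\xi_i,u_i)_i$ is independent of the $w_i$ and of $\nu$. Put

$$\Lambda=\bar D\,\mathbb E\xi^2/\ell\ll d,\qquad L_0=\min\{L,d\}.$$

**Lemma 3.** *Suppose that $\limsup\Lambda/(2L)<1$, and fix $u_0$. There are $\theta<1$ and a random function $\zeta$ on $X$, with $0\le\zeta\le2^me^{\theta L_0}$, such that all scalar $f$ satisfy*

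$$\Big|\int\zeta f\,d\nu-s_f(u_0)-\langle\xi,g_f\rangle_\ell\Big|\le\varepsilon\|f\|_*.$$

*Proof.* Let $W_i(w)=(\bar D/\ell)\,\xi_iQ(w,w_i)$ and form the Riesz product

$$Z=\prod_i(1+W_i)=1+W+Y,\qquad W=\sum_iW_i.$$

The $W_i$ are independent and centered, and $\mathbb EW_i(w)W_i(w')=\Lambda Q(w,w')/\ell$. Let $F=f(u_0,\cdot)$, so that $\|F\|_*\le2^{m/2}\|f\|_*$.

*The linear terms.* We have $\int(1+W)F\,dw=F^{[0]}+\langle\xi,F^{[k]}\rangle_\ell$. The differences $F^{[0]}-s_f(u_0)$ and $F^{[k]}-g_f$ come from monomials of $f$ of degree above $k$, so their $L^2$ norms are at most $c\,\omega^{-1/2}\|f\|_*$. Since $\mathbb E\|W\|_2^2=\Lambda\ll\omega$, the integral differs from $s_f(u_0)+\langle\xi,g_f\rangle_\ell$ by at most $\varepsilon\|f\|_*$.

*The higher terms.* Put $R_a=\sum_{t\ge a}\binom\ell t(\Lambda Q/\ell)^t$. Products of the $W_i$ over distinct index sets are uncorrelated, so $\mathbb EY(w)Y(w')=R_2(w,w')$. Therefore

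$$\mathbb E\sup_{\|F\|_*\le1}\Big|\int YF\,dw\Big|^2=\iint K_*R_2,\qquad K_*=\sum_j\omega^{-(j-k)_+}\tbinom njQ_j.\tag{4}$$

We have $|R_a|\le(\Lambda|Q|)^ae^{\Lambda|Q|}$, and Lemma 1 gives $\|R_a\|_2=o(d^{a(2-k)/2})$ for $a=2,3$. By orthogonality, $\|K_*-\bar DQ\|_2^2=O(d^{k-1})$. Thus $K_*-\bar DQ$ contributes $o(d^{(3-k)/2})=o(1)$ to (4).

Since $\|\bar DQ\|_2=\sqrt{\bar D}$, the term $\bar DQ$ contributes $o(d^{2-k/2})$, which suffices for $k\ge4$. If $k=3$, then $\iint Q^3=0$ because $Q$ is odd in $w$. We may then replace $R_2$ by $R_3$, and the contribution is $O(d^{3/2})\,o(d^{-3/2})$. So (4) tends to zero.

*Truncation.* Let $B_i=\{w:|w\cdot w_i|>n^{2/3}\}$ and $B=\bigcup_iB_i$. For each $w$ we have $\mathbb P(w\in B_i)\le2e^{-n^{1/3}/2}$. Outside $B_i$, Lemma 1 gives $|W_i|\le c(\bar D/\ell)n^{-k/3}=o(1)$, and everywhere $|W_i|\le d$. For fixed $\eta\in[0,1]$, Taylor's formula yields

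$$\mathbb E|1+W_i(w)|^{1+\eta}\le1+(1+o(1))\frac{\eta(1+\eta)\Lambda}{2\ell}+cd^2e^{-n^{1/3}/2}.$$

By independence,

$$\mathbb E|Z(w)|^{1+\eta}\le2e^{(1+o(1))\eta(1+\eta)\Lambda/2},\qquad\mathbb E|Z(w)|1_B(w)\le c\,\ell d\,e^{-n^{1/3}/2}.\tag{5}$$

As $\Lambda\ll d$, we can choose $\theta,\eta\in(0,1)$ with $\limsup\Lambda/(2L_0)<\theta(1-\eta)/(1+\eta)$. Let $B'=\{|Z|>e^{\theta L_0}\}$. Then

$$\mathbb E\int_{B'}|Z|^{1+\eta^2}dw\le e^{-\eta(1-\eta)\theta L_0}\,\mathbb E\int|Z|^{1+\eta}dw\to0.$$

Let $\tilde Z$ equal $Z$ outside $B\cup B'$ and zero elsewhere, so that $0\le\tilde Z\le e^{\theta L_0}$. On $B$ use (5) and the uniform bound in (3). On $B'$ use Hölder's inequality and (3) with $q=1+\eta^{-2}$. Together they give $|\int(Z-\tilde Z)F\,dw|\le\varepsilon\|f\|_*$.

*Sampling.* Put $\zeta(u,w)=2^m1_{\{u=u_0\}}\tilde Z(w)$, so that $\int\zeta f\,dx=\int\tilde ZF\,dw$. This finishes the case $N=\infty$. Otherwise, independence of the unlabeled points gives

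$$\mathbb E\sup_{\|f\|_*\le1}\Big|\int\zeta f\,d\nu-\int\zeta f\,dx\Big|^2\le\frac{cd^k}N\,\mathbb E\|\zeta\|_2^2\le\frac{cd^k}Ne^{\theta L_0}\to0,$$

where we used $\mathbb E|Z|\le2$ and $N\ge De^{L_0}$. ∎

**Proposition 1.** *Suppose that $\limsup\Lambda/(2L)<1$. Fix $u_0$ and a half-space $\{a:v\cdot a\le b\}\supset C$ with $|v|=1$. Then all $f:X\to\mathbb R^p$ satisfy*

$$v\cdot\big(s_f(u_0)+\langle\xi,g_f\rangle_\ell\big)\le b+\varepsilon\big(1+\|f\|_*+\Pi(f)\big).$$

*Proof.* Apply Lemma 3 to $P=v\cdot f-b$. Since $P\le\operatorname{dist}(f,C)$ and $\rho\ge e^{L_0}$, we have $\int\zeta P\,d\nu\le2^me^{(\theta-1)L_0}\Pi(f)$. ∎

If $C$ contains no line, the normals of the half-spaces containing it span $\mathbb R^p$. In that case we fix $p$ such half-spaces whose unit normals form a basis, and call them *basic*.

**Lemma 4.** *(a) All $f$ satisfy $|\langle\xi,e_f\rangle_\ell|\le\varepsilon\|f\|_*$.*

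*(b) If $C$ contains no line, then w.h.p. all $f$ satisfy $\|f\|_*\le c(1+\|s_f\|_2+\Omega(f)+\Pi(f))$.*

*Proof.* (a) By Cauchy–Schwarz it suffices to bound the mean of $\sum_S\omega^{-(|S|-k)_+}\langle\xi,\chi_S\rangle_\ell^2$, summed over the monomials allowed in $e_f$. If $S$ contains a variable of $w$, then $\mathbb E\langle\xi,\chi_S\rangle_\ell^2\le c/\ell$. By (2), the total weight of these $S$ is $O(d^{k-1})+o(\ell)=o(\ell)$. There are at most $2^m$ other sets, each of weight at most $1/\omega$.

(b) Let $P=v\cdot f-b$ for a basic half-space. Symmetrization and contraction [19] give

$$\mathbb E\sup_{\|F\|_*\le1}\Big|\int F_+\,d\nu-\int F_+\,dx\Big|\le c\sqrt{d^k/N}\to0.$$

Since $|P|=2P_+-P$, it follows that $\|P\|_1\le|b|+\|s_f\|_2+2\Pi(f)+\varepsilon\|P\|_*$. On the other hand, $\|P\|_*^2\le\|P\|_2^2+\Omega(f)$ and

$$\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}\le c\|P\|_1^{1/3}\|P\|_*^{2/3}.$$

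Hence $\|P\|_*\le c(\|P\|_1+\Omega(f)^{1/2})$. W.h.p. the term $\varepsilon\|P\|_*$ can be absorbed, and summing over the basic half-spaces proves (b). ∎

THE LIMIT PROBLEM

For the rest of this section, let $(u,y)$ have a fixed law, with $y$ bounded, and let $w$ be independent of $(u,y)$. The labels may be noisy, and the machine is not told which coordinates form $u$. Suppose that

$$L\ll d,\qquad\frac{2\ell L}D\to\alpha\in(0,\infty),\qquad\lambda_j\to\bar\lambda_j\quad(j\le k).\tag{6}$$

Let $\mathcal V$ be the finite-dimensional space of random variables spanned by the functions of $u$ and the coordinates of $y$. For $r\in\mathcal V^p$ let

$$\mathcal B(r)=\{\sqrt\alpha\,\mathbb E[\xi r]:\ \xi\in\mathcal V,\ \mathbb E\xi^2\le1\}.$$

This is the image of the unit ball under $(\alpha\,\mathbb Err^{\top})^{1/2}$. Over polynomials $s:\{-1,1\}^m\to\mathbb R^p$ of degree at most $k$ and over $r\in\mathcal V^p$, consider the convex program

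$$\begin{aligned}\text{minimize}\quad&\Phi(s,r)=\mathbb E|y-s(u)-r|^2+\sum_{j\le k}\bar\lambda_j\|s^{[j]}\|_2^2\\ \text{subject to}\quad&s(u)+\mathcal B(r)\subset C\ \text{ for every }u.\end{aligned}\tag{7}$$

Here $s$ stands for what is learned and $r$ for what is memorized.

**Proposition 2.** *For every feasible pair $(s,r)$ there are random functions $f$ with $s_f\to s$ and $E(f)\le\Phi(s,r)+o_P(1)$.*

*Proof.* Let $C_0$ be the linear space parallel to the affine hull of $C$, and let $U$ be its unit ball. Feasibility implies $r\in C_0$ almost surely. We may move $(s,r)$ slightly towards $(a_0,0)$, with $a_0$ in the relative interior of $C$, and conclude by a diagonal argument. So assume that $s(u)+\mathcal B(r)+3\delta U\subset C$ for all $u$ and some $\delta>0$.

Let $r_i$ be the value of $r$ on the $i$-th example, and put

$$h(w)=\sum_ir_iQ(w,w_i).\tag{8}$$

Both $\mathbb E\|h\|_2^2$ and $\mathbb E|h(w_i)-r_i|^2$ are $O(\ell/D)=o(1)$. Thus the sum of the first two terms of $E(s+h)$ tends to $\Phi(s,r)$ in probability. It remains to control $\Pi$.

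The support function of $\mathcal B(r)$ is $b_v=(\alpha\,\mathbb E(v\cdot r)^2)^{1/2}$. Choose finitely many unit vectors $v\in C_0$ such that the polytope

$$G=\{a\in C_0:\ v\cdot a\le b_v+\delta\text{ for these }v\}$$

lies in $\mathcal B(r)+2\delta U$. For one such $v$, set $\beta=1/(b_v+\delta/2)$ and $t=2\beta L\ll d$. Lemma 1 and the inequality $e^z\le1+z+z^2e^{|z|}/2$ give, for every $w$,

$$\mathbb Ee^{t\,v\cdot h(w)}\le\exp\Big((1+o(1))\frac{\ell t^2\,\mathbb E(v\cdot r)^2}{2D}\Big)\le e^{(1+o(1))L}.$$

Also $t(b_v+\delta)=(2+\beta\delta)L$. The distance $\Delta(w)=\operatorname{dist}(h(w),G)$ is at most $c\max_v(v\cdot h(w)-b_v-\delta)_+$. Consequently there is $\kappa>0$ such that, for large $d$,

$$\mathbb E\big[1_{\{\Delta(w)>0\}}+\Delta(w)+\Delta(w)^2\big]\le e^{-(1+\kappa)L}.\tag{9}$$

By passing to subsequences we need only consider three cases.

If $\rho=e^L$, then $\mathbb E\,\Pi(s+h)\le e^{-\kappa L}$, and we take $f=s+h$.

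If $N=De^L$ and $De^{-\kappa L}\to0$, then w.h.p. $\Delta$ vanishes at all unlabeled points. The same $f$ works.

If $N=De^L$ and $L=O(\log d)$, apply Lemma 2(b), coordinatewise in $C_0$, to the $w$-parts of all $N+\ell$ points. Prescribe zero at the labeled points. At each unlabeled point prescribe the displacement from the value of $h$ to its nearest point in $G$. By (9), the prescribed vector has mean squared norm at most $De^{-\kappa L}$. We obtain $h'$ with $\|h'\|_2=o_P(1)$, which matches all prescribed values up to $O_P(L^{k/2}e^{-\kappa L/2})=o_P(1)$. Then $f=s+h+h'$ has $\Pi(f)=0$ w.h.p., and the other terms of $E$ keep their limits. ∎

**Theorem 1.** *Assume (A), (6) and the model for $(u,y)$ above, and let $C$ contain no line. Let $\Phi^*$ be the infimum in (7). Then $E(\hat f)\le\Phi^*+o_P(1)$.*

*Suppose also that the solutions of (7) form a nonempty bounded set, as is the case if $C$ is bounded or if all $\bar\lambda_j>0$. Then $E(\hat f)\to\Phi^*$ in probability, and for any solution $(s,r)$,*

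$$\|\hat f^{[j]}-s^{[j]}\|_2\to0\quad\text{in probability, for each }j\le k\text{ with }\bar\lambda_j>0.$$

*In particular, $\|\hat f-s\|_2\to0$ in probability if all $\bar\lambda_j>0$.*

*Proof.* The first claim follows from Proposition 2. Each of the two sufficient conditions makes the feasible sublevel sets of $\Phi$ compact. By strict convexity, all solutions share the same $s^{[j]}$ when $\bar\lambda_j>0$.

Choose $R$ exceeding $1+\|s\|_2$ for all solutions, and let $f_0$ be given by Proposition 2 for one of them. If $\|s_{\hat f}\|_2\le R$, put $f=\hat f$. Otherwise let $f$ be the point of the segment from $f_0$ to $\hat f$ with $\|s_f\|_2=R$. By convexity, $E(f)\le\Phi^*+o_P(1)$. By Lemma 4(b), $\|f\|_*\le c$ w.h.p.

Let $(\xi^a)$ be an orthonormal basis of $\mathcal V$, and define $r_f=\sum_a\xi^a\langle\xi^a,g_f\rangle_\ell$. In the rest of the proof, $\mathbb E$ refers to a fresh pair $(u,y)$. Then $\mathbb E[\xi r_f]=\langle\xi,g_f\rangle_\ell$ for all $\xi\in\mathcal V$. Lemma 4(a) and the law of large numbers give

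$$\langle\xi^a,y-f\rangle_\ell=\mathbb E[\xi^a(y-s_f-r_f)]+o_P(1).$$

The empirical Gram matrix of $(\xi^a)$ tends to the identity, and $y-s_f-r_f\in\mathcal V^p$. Bessel's inequality therefore shows that $(s_f,r_f)$ lies w.h.p. in a fixed compact set, and that

$$\Phi(s_f,r_f)+\Omega(f-s_f)\le E(f)+o_P(1)\le\Phi^*+o_P(1).\tag{10}$$

The constraint of (7) is equivalent to the family of inequalities

$$v\cdot\big(s(u)+\sqrt\alpha\,\mathbb E[\xi r]\big)\le b,$$

indexed by $u$, by the half-spaces containing $C$, and by $\xi\in\mathcal V$ with $\mathbb E\xi^2<1$. For the variable $\sqrt\alpha\,\xi$ we have $\Lambda/(2L)\to\mathbb E\xi^2<1$. By Proposition 1, $(s_f,r_f)$ satisfies each of these inequalities up to $o_P(1)$.

Fix a neighborhood of the solution set. On our compact set, finitely many of the inequalities, together with $\Phi\le\Phi^*$, force a pair into this neighborhood even when all are relaxed by a small amount. Hence the distance from $(s_f,r_f)$ to the solution set tends to zero in probability. It follows that $\|s_f\|_2<R$, and so $f=\hat f$, w.h.p.

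Now (10) gives $E(\hat f)\to\Phi^*$ and $\Omega(\hat f-s_{\hat f})\to0$, which proves the convergence in each degree with $\bar\lambda_j>0$. Finally, the part of $\hat f$ of degree above $k$ has squared norm $O(1/\omega)$. ∎

## 4 Learning under hard constraints

The gain grows with $L$ until $L$ reaches order $d$. The next result allows targets that depend on all coordinates, and includes the hard constraint $\rho=N=\infty$.

**Theorem 2.** *Assume (A), let $C$ contain no line, and let $\max_{j\le k}\lambda_j\to0$. Suppose that $f^*(x)=\mathbb E[y\mid x]$ is a $C$-valued polynomial of degree at most $k$, with $\|f^*\|_2\le c$ and $|y-f^*(x)|\le c$. If*

$$\ell\gg\frac{d^k}{\min\{L,d\}},$$

*then $\|\hat f-f^*\|_2\to0$ in probability. For the hard constraint on all of $X$, the condition is $\ell\gg d^{k-1}$.*

*Proof.* Take $m=0$, so that $s_f$ is the mean of $f$. Choose a constant $c_1\ge E(f^*)$ and let

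$$\mathcal F=\{f:\ \|f-f^*\|_2\le1,\ \Omega(f)+\Pi(f)\le c_1\}.$$

This class contains $f^*$, is bounded in $\|\cdot\|_*$, and does not depend on the labeled sample.

Let $\tau_i$ be independent random signs and fix $T>0$. For $\xi=\pm T\tau$ we have $\Lambda/L\to0$. Proposition 1, applied to the basic half-spaces, gives

$$\limsup\ \mathbb E\sup_{\mathcal F}|\langle\tau,g_f\rangle_\ell|\le c/T,$$

with $c$ independent of $T$. Letting $T$ grow and using Lemma 4(a), we obtain $\mathbb E\sup_{\mathcal F}|\langle\tau,f\rangle_\ell|\to0$.

Write $h=f-f^*$, with coordinates $h_a$. Apply symmetrization and contraction [19] conditionally on $\nu$. Uniformly on $\mathcal F$, for fixed $T$, we get

$$\frac1\ell\sum_i(y_i-f^*(x_i))\cdot h(x_i)=o_P(1),$$

$$\frac1\ell\sum_i\min\{h_a(x_i)^2,T^2\}=\int\min\{h_a^2,T^2\}\,dx+o_P(1).$$

The last integral is at least $\|h_a\|_2^2-\|h_a\|_4^4/T^2$, and $\|h_a\|_4\le c$ by (3). Hence $\|h\|_2^2\le\|h\|_\ell^2+o_P(1)$ uniformly on $\mathcal F$.

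Let $f=\hat f$ if $\|\hat f-f^*\|_2\le1$. Otherwise let $f$ be the point at distance one from $f^*$ on the segment towards $\hat f$. Then $E(f)\le E(f^*)$, so $f\in\mathcal F$. Expanding the squares gives $\|h\|_\ell^2\le\Omega(f^*)+o_P(1)=o_P(1)$. Thus $\|h\|_2=o_P(1)$, and $f=\hat f$ w.h.p. ∎

Below $d^{k-1}$ examples, the sample can be memorized without appreciably leaving the range of the labels.

**Lemma 5.** *Let $\chi$ be a parity of degree $k$, fix $j\ge3$, and let $\ell\ll d^{j-1}$. For every $\delta>0$, w.h.p. there is a homogeneous polynomial $h$ of degree $j$ with*

$$h(x_i)=\chi(x_i)\ \text{ for all }i,\qquad\|h\|_\infty\le1+\delta,\qquad\|h\|_2^2\le2\ell/\tbinom dj.$$

*Proof.* Let $u$ consist of the variables of $\chi$. The signs $\tau_i=\chi(x_i)$ are then independent of the $w_i$. Put $\Gamma=(Q_j(w_i,w_{i'}))_{i,i'}$ and $q_w=(Q_j(w,w_i))_i$. Lemma 2(a), with extra points added if $\ell<n$, gives $\|\Gamma-I\|\le o(n^{-1/2})$ w.h.p.

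The polynomial $h(w)=q_w^{\top}\Gamma^{-1}\tau$ interpolates the signs. Its squared norm is $\tau^{\top}\Gamma^{-1}\tau/\binom nj$, which obeys the stated bound. We estimate its values in three parts.

First, $|q_w|^2\le\|\Gamma\|\le2$, so $|(\Gamma^{-1}-I)q_w|^2\le o(1/n)$. Hoeffding's inequality and a union bound over the $2^n$ points show that w.h.p. $|h(w)-q_w^{\top}\tau|\le\delta/3$ everywhere.

Second, put $R_i=w\cdot w_i/n$ and consider the terms of $q_w^{\top}\tau$ with $|R_i|\le n^{-1/8}$. Let $t=3n/\delta$. On these terms, Lemma 1 gives $t|Q_j|\le cn^{-(j-2)/8}\gamma^2$, so

$$\mathbb E\exp\big(\pm t\tau_iQ_j(w,w_i)1_{\{|R_i|\le n^{-1/8}\}}\big)\le1+cn^{2-j}.$$

Their sum exceeds $\delta/3$ in modulus with probability at most $2\exp(-n+c\ell n^{2-j})=2e^{-n+o(n)}$. A union bound over $w$ again applies.

Third, w.h.p. $|w_i\cdot w_{i'}|\le n^{5/8}$ for all $i\ne i'$. The Gram matrix of any set of at most $3n^{1/4}$ vectors $w_i/\sqrt n$ then has norm at most $1+3n^{-1/8}$. So $\sum R_i^2\le1+o(1)$ over such a set, for every $w$. In particular, fewer than $2n^{1/4}$ indices have $|R_i|>n^{-1/8}$. By Lemma 1, their total contribution is at most $\sum R_i^2+O(n^{-3/4})\le1+o(1)$. ∎

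**Theorem 3.** *Let $y=a_0+a\chi(x)$, where $\chi$ is a parity of degree $k$, $a\neq0$, and $a_0\pm(1+\delta)a\in C$ for a fixed $\delta>0$. Let $p$, $C$, $\rho$, $N$ and the weights $\lambda_j$ depend arbitrarily on $d$, subject to $\lambda_k<\infty$ and $\lambda_0|a_0|^2\ll\lambda_k|a|^2$. The last condition is automatic if $a_0=0$. Then $\|\hat f^{[k]}\|_2/|a|\to0$ in probability in each of the following cases:*

*(i) $\ell\ll d^{k-1}$;*

*(ii) $\ell\ll d^k$ and $\lambda_{k+1}/\lambda_k\ll d^{k+1}/\ell$.*

*Proof.* Take $h$ from Lemma 5, with $j=k$ in case (i) and $j=k+1$ in case (ii). The function $a_0+ah$ interpolates the labels and takes all its values in $C$. Hence w.h.p.

$$\lambda_k\|\hat f^{[k]}\|_2^2\le E(a_0+ah)\le\lambda_0|a_0|^2+2\lambda_j|a|^2\ell/\tbinom dj\ll\lambda_k|a|^2.\qquad∎$$

Case (i) shows that the exponent in Theorem 2 is optimal. Case (ii) shows that, on these targets, a Gaussian kernel with $\sigma^2\ll d^{k+1}/\ell$ learns nothing in degree $k$ while $\ell\ll d^k$. This includes the customary choice $\sigma^2\asymp d$. The kernel must be widened before the constraint can help.

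## 5 Examples

We solve (7) in two cases. Assume (A) and (6), with $p=1$, $m=k$, $\chi=u_1\cdots u_k$ and $\bar\lambda_k>0$.

*Example 1.* Let $C=[-1,1]$ and $y=\chi$. For a feasible pair put $a=\mathbb E\chi s$ and $b=\mathbb E\chi r$. Then

$$|a|+\sqrt\alpha\,|b|\le1,\qquad\Phi\ge(1-a-b)^2+\bar\lambda_ka^2,$$

and the feasible pair $(a\chi,b\chi)$ attains this bound. Minimizing over $b$ and then $a$, Theorem 1 gives

$$\hat f^{[k]}\to\frac{\mu^2}{\mu^2+\bar\lambda_k}\,\chi,\qquad\mu=\big(1-\alpha^{-1/2}\big)_+.$$

Nothing of the parity is learned below $\ell=D/(2L)$. Above this value, the limiting coefficient tends to one as $\bar\lambda_k\downarrow0$. For instance, with hard constraints at $N=d^{k+1}$ points, the training problem has polynomial size and the threshold is $D/(2\log d)$.

The constraint has to be present during training. Suppose that all $\bar\lambda_j>0$ and drop $\Pi$ from (1). The function (8) with $r=y$ then has vanishing cost, so the minimizer tends to zero in $L^2$. Clipping it to $[-1,1]$ afterwards does not change this limit.

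*Example 2.* Let $C=[0,\infty)$ and $y=1+\chi$, and use a wide Gaussian kernel, so that $\bar\lambda_j=0$ for $j<k$. Up to a factor of two in the labels, this is a high-dimensional version of the nonnegativity experiment of [1].

If $\alpha\le2$, the pair $s=2$, $r=\chi-1$ is feasible and has zero cost. The first claim of Theorem 1 gives $\hat f^{[k]}\to0$.

Let $\alpha>2$. The feasible sublevel sets are compact, because $\sqrt\alpha\,\|r\|_2\le\|s\|_2\le\|r\|_2+\|y\|_2+\sqrt\Phi$. Conditioning on $\chi$ preserves feasibility and does not increase $\Phi$. So we may write

$$s=t+a(1+\chi),\qquad r=b_0+b\chi.$$

Feasibility requires $t\ge\sqrt{\alpha(b_0^2+b^2)}$, and this is sufficient when $a\ge0$. The points $(t+b_0,b)$ fill the planar cone of half-angle $\arcsin\alpha^{-1/2}$ around the first axis. The loss is their squared distance from $(1-a)(1,1)$. The distance from $(1,1)$ to the cone is $\mu=(\sqrt{\alpha-1}-1)/\sqrt\alpha$, so we again minimize $\mu^2(1-a)^2+\bar\lambda_ka^2$. For all $\alpha$ we obtain

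$$\hat f^{[k]}\to\frac{\mu^2}{\mu^2+\bar\lambda_k}\,\chi,\qquad\mu=\frac{\big(\sqrt{(\alpha-1)_+}-1\big)_+}{\sqrt\alpha}.$$

The threshold is now $\ell=D/L$, twice that of Example 1.

## 6 Conclusions

On the hypercube, a convex constraint without lines helps a suitably wide kernel machine by limiting what it can memorize. In the settings above, it divides the sample size needed in degree $k$ by a factor of order $L$, with constants given by (7) when $1\ll L\ll d$. The gain stops at one power of the dimension. The full gain is proved here for exponentially many constraint points, and we make no claim about its computational cost. The exact constant for the hard constraint on the whole cube remains open.
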